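# Linear-$Q$ MDPs Are Harder Than Linear MDPs: Lower Bounds on Simulator Calls via Decoy States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy optimization with dilated bonuses (Luo, Wei and Lee, 2021) learns adversarial MDPs whose $Q$-functions are linear in $d$ features. A refinement by Dai et al. (2023) has $\widetilde O(\sqrt{dT})$ regret over $T$ episodes. Both algorithms call a simulator very many times, and Luo et al. ask whether that number can be reduced. We prove a limit on any such reduction. With horizon two and at most $d^{3/2}$ actions, a learner that makes $N$ calls has regret $\widetilde\Omega(\min\{T,\ dT^{3/4}/\sqrt{T+N}\})$ whenever $T+N$ is below $d^{3/2}$ by a logarithmic factor. Guaranteeing the $\sqrt{dT}$ rate therefore takes $\widetilde\Omega(d^{3/2})$ calls. Without a simulator, learning takes $\widetilde\Omega(d^{4/3})$ episodes, while $\widetilde O(d)$ suffice for linear MDPs. To our knowledge, this is the first statistical separation between the two models. When the features cannot be normalized in advance, we show that horizon-two problems take $\widetilde\Theta(d^{3/2})$ episodes.

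## 1 Introduction

Two linear models are standard in reinforcement learning. In a *linear MDP*, the losses and the transition are linear in known features. In a *linear-$Q$ MDP*, only the $Q$-functions of all policies are. Luo et al. (2021) study both under adversarial losses and bandit feedback. Their linear MDP algorithm learns from its own episodes. Their linear-$Q$ algorithm has regret $\widetilde O(H^2(dT)^{2/3})$, but it makes $(T|A|H)^{O(H)}$ simulator calls, and they leave the reduction of this number open.

The regret bounds have since improved. Dai et al. (2023) obtain $\widetilde O(H^3\sqrt{dT})$ in the linear-$Q$ case, still with a simulator, so $\widetilde O(d)$ episodes are enough to learn. For stationary losses, Weisz et al. (2023) learn with polynomially many episodes and no simulator. They do so by showing that a linear-$Q$ MDP becomes a linear MDP once certain states are skipped. These results suggest that the simulator might be removable at no statistical cost.

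We show that it is not. Our results are as follows.

- First, in the setting of Luo et al., we prove a trade-off between regret and simulator calls, for all $T+N\lesssim d^{3/2}/\ln^2 d$. Regret is linear up to logarithmic factors when $(T+N)^2T\le d^4$, which without a simulator means $T\le d^{4/3}$. The bound of Dai et al. cannot be guaranteed with fewer than $\widetilde\Omega(d^{3/2})$ calls. (Section 4)

- Second, we remove the assumption that the features have been normalized in advance, as in the online model of Weisz et al. The lower bound rises to $\widetilde\Omega(d^{3/2})$ episodes and holds for one fixed loss function. A policy optimization algorithm matches it at horizon two, even against adversarial losses. (Section 5)

- Finally, to complete the separation, we verify that $\widetilde O(d)$ episodes suffice for adversarial linear MDPs without a simulator. This step uses standard tools. (Section 6)

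The lower bounds apply to all learners, with no limit on computation. They concern the number of episodes needed before learning begins, and they leave open the leading term of the regret as $T\to\infty$.

**Related work.** Neu and Olkhovskaya (2020) introduced the adversarial linear-$Q$ setting, with a simulator that only generates whole trajectories. Our bounds cover that simulator too. For adversarial linear MDPs, $\mathrm{poly}(d,H)\sqrt T$ regret without a simulator is due to Liu et al. (2024). It is now attainable in polynomial time (Liu et al., 2026; Kulkarni et al., 2026; Levy et al., 2026). For stationary linear-$Q$ MDPs, Weisz et al. (2023) use $\widetilde O(H^{11}d^7/\epsilon^2)$ samples, and Mhammedi (2024) gives an oracle-efficient algorithm.

The earlier lower bounds that we know for this setting use linear bandits or linear MDPs (Dani et al., 2008; Zhou et al., 2021). They cannot separate the two models, and with polynomially many actions they give only $\widetilde\Omega(d)$ episodes. Exponential lower bounds require misspecification (Du et al., 2020) or linearity of the optimal $Q$-function alone (Weisz et al., 2021).

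We build on two known ideas. Weisz et al. (2023) observed that transitions can be nonlinear only into states where the action does not matter. In regression, detecting a linear signal takes about $\sqrt d$ samples with known covariance (Verzelen and Villers, 2010; Dicker, 2014), and about $d$ samples with no normalization (Kong and Valiant, 2018). This contrast lies behind our two exponents.

## 2 Problem Setting

We use the notation of Luo et al. (2021). The state space is countable and has layers $X_0=\{x_0\},X_1,\dots,X_H=\{x_H\}$. The action set $A$ is finite, and an unknown transition $P$ leads from each layer to the next. Loss functions $\ell_1,\dots,\ell_T:X\times A\to[0,1]$ are fixed in advance. We write $V_t^\pi$ and $Q_t^\pi$ for the value functions of a policy $\pi$ under $\ell_t$.

In episode $t$, the learner commits to a policy $\pi_t$ and observes $(x_{t,h},a_{t,h},\ell_t(x_{t,h},a_{t,h}))$ for $h<H$. Its regret is
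$$\mathrm{Reg}=\sum_{t=1}^TV_t^{\pi_t}(x_0)-\sum_{t=1}^TV_t^{\pi^\star}(x_0),$$
where $\pi^\star$ is the best fixed policy.

**Assumption 1 (Linear-$Q$).** The learner knows $X$ and a map $\phi:X\times A\to\mathbb R^d$ with $\|\phi\|\le1$. For all $t,\pi,h$, there is a vector $\theta^\pi_{t,h}$ of norm at most $\sqrt dH$ such that $Q_t^\pi(x,a)=\phi(x,a)^\top\theta^\pi_{t,h}$ on $X_h\times A$.

**Assumption 2 (Simulator with a budget).** Between episodes, the learner may submit any pair $(x,a)$ and receive a draw from $P(\cdot|x,a)$. Calls may be chosen adaptively, and at most $N$ are made in total.

**Other notations.** The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide factors polylogarithmic in $d$, $T$ and $|A|$. A state is *reachable* if some policy visits it with positive probability. We write $[r]=\{1,\dots,r\}$, use $\circ$ for the entrywise product of matrices, and use $\mathrm{clip}_{[u,v]}$ for projection onto an interval. Our lower bounds have $H=2$. Appending layers with zero loss extends them to any larger $H$.

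## 3 Decoy States

Let $H=2$. Call a state in $X_1$ *active* if its actions have different losses in some episode. Comparing two policies that differ only at an active state shows that the probability of entering it is linear in $\phi(x_0,a)$. The other states need not satisfy this constraint.

Give the initial actions nearly orthogonal features, and let one unknown action $a^\star$ always lead to an active state. By linearity, each other action $a$ reaches active states with some probability $\rho_a$, which can be kept below $p\approx d^{-1/2}$. A learner that recognizes active states can estimate these probabilities and find $a^\star$ in $\widetilde O(d)$ episodes.

To prevent this, action $a$ also leads, with probability $p-\rho_a$, to *decoy* states that resemble active ones. All actions other than $a^\star$ then look alike. A linear MDP would have to assign the negative probability $p-1$ to the decoys at $a^\star$. A linear-$Q$ MDP may assign zero instead.

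The two kinds of state are distinguished by a secret vector $w$. Each state offers $r$ feature directions. At a decoy, all of them are orthogonal to $w$, and at an active state all but one are. Informally, the learner has two ways to tell them apart.

- It can recover $w$ from the orthogonality relations. This requires $p(T+N)r\gtrsim d$.
- It can detect the correlation, of size $1/r$, between features and losses. This requires $pT\gtrsim r^2\sqrt d$.

With $r\approx d^{3/2}/(T+N)$, both fail until $(T+N)^2T\approx d^4$.

### The hard instances

Let $m$ be the largest power of $4$ below $d$, so that $m\ge d/4$. Set $\lambda=3\ln m$ and $p=2/\sqrt m$. Throughout, $d$ exceeds a large absolute constant. The construction has four parameters:

- an integer $1\le r\le\sqrt m$;
- an even integer $2\le s\le\sqrt m$;
- a gap $\Delta\in(0,1/2]$;
- a symmetric distribution for independent noise variables $\xi_1,\dots,\xi_T$.

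The unknowns are $a^\star\in A$ and $w\in\{\pm1\}^m$.

**Actions.** Let $A$ be the set of polynomials of degree at most two over the field with $\sqrt m$ elements, so $|A|=m^{3/2}$. Let $v_a\in\mathbb R^m$ be the indicator of the graph of $a$, scaled to unit length. This is a classical construction; see DeVore (2007). Put $\rho_a=\langle v_a,v_{a^\star}\rangle$. Distinct polynomials agree at no more than two points, so $0\le\rho_a\le p$ for $a\ne a^\star$.

**States.** Lemma B.1 supplies a symmetric distribution $\nu$ on a finite set $\mathcal D\subset\mathbb Z^m$ of vectors with norm at most $\lambda\sqrt m$. For every $w$, the events $\langle z,w\rangle=0$ and $|\langle z,w\rangle|=s$ have positive probability under $\nu$. Moreover, at least $99\%$ of all $w$ are *bounded*, meaning that $|\langle z,w\rangle|\le\lambda\sqrt m$ for all $z\in\mathcal D$.

Let $X_1=\{\bot\}\cup\mathcal D^{r+1}$, and write $x=(z_0,\dots,z_r)$. We define product distributions on $\mathcal D^{r+1}$. Under $\mu_\varnothing$, each $z_i$ is drawn from $\nu$ conditioned on $\langle z_i,w\rangle=0$. For $0\le j\le r$, the distribution $\mu_j$ is the same, except that $z_j$ is conditioned on $|\langle z_j,w\rangle|=s$. Set
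$$\mu^{\rm act}=\frac1r\sum_{j=1}^r\mu_j,\qquad \mu^{\rm dec}=\frac1r\mu_0+\Big(1-\frac1r\Big)\mu_\varnothing .$$

**Transition.** Let $P(\cdot|x_0,a^\star)=\mu^{\rm act}$. For $a\ne a^\star$, let
$$P(\cdot|x_0,a)=\rho_a\,\mu^{\rm act}+(p-\rho_a)\,\mu^{\rm dec}+(1-p)\,\delta_\bot. \tag{1}$$

**Features and losses.** In layer 1, an action $a$ is read as a pair $(j,\sigma)\in[r]\times\{\pm1\}$ through a fixed surjection. The features, padded with zeros to dimension $d$, are
$$\phi(x_0,a)=\frac{(1,v_a)}{\sqrt2},\qquad \phi(\bot,a)=\frac{(1,0)}{\sqrt2},\qquad \phi(x,a)=\frac1{\sqrt2}\Big(1,\frac{z_0+\sigma z_j}{2\lambda\sqrt m}\Big).$$
They have norm at most one and do not depend on $a^\star$ or $w$. The losses are
$$\ell_t(x_0,a)=0,\qquad \ell_t(\bot,a)=\tfrac12+\xi_t,\qquad \ell_t(x,a)=\tfrac12+\xi_t+\frac\Delta s\langle z_0+\sigma z_j,w\rangle .$$
The vector $z_0$ gives each action the same loss distribution under $\mu^{\rm act}$ and $\mu^{\rm dec}$. Without it, the variance of the losses would reveal $\rho_a$. We check that losses lie in $[0,1]$ when we choose the parameters.

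**Lemma 3.1.** Every $Q_t^\pi$ is linear in $\phi$ on each layer. If $|\xi_t|\le1/2$, then $\|\theta^\pi_{t,0}\|\le2$ and $\|\theta^\pi_{t,1}\|\le\sqrt2(1+2\lambda m\Delta/s)$. Furthermore,
$$\mathrm{Reg}\ge\frac\Delta2\sum_{t=1}^T\big(1-\pi_t(a^\star|x_0)\big).$$

*Proof.* In layer 1, take $\theta^\pi_{t,1}=\sqrt2\big(\frac12+\xi_t,\ 2\lambda\sqrt m\,\Delta w/s\big)$.

Consider the excess loss $\ell_t-\frac12-\xi_t$. Under $\mu^{\rm dec}$ it does not depend on the action, and it has mean zero because $\nu$ is symmetric. Under $\mu^{\rm act}$ and $\pi$, it has some mean $c^\pi\in[-\Delta,\Delta]$. So for every $a$, including $a^\star$,
$$Q_t^\pi(x_0,a)=\tfrac12+\xi_t+\rho_a c^\pi .$$
This is linear with $\theta^\pi_{t,0}=\sqrt2(\frac12+\xi_t,\ c^\pi v_{a^\star})$.

Some policy has $c^\pi=-\Delta$ and plays $a^\star$. Every other initial action is worse by at least $(1-p)\Delta\ge\Delta/2$. ∎

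The key lemma says that the two informal attacks above are essentially the only ones. Let $f_0,f_+,f_-$ be the densities, or mass functions, of $\xi_t$, $\xi_t+\Delta$ and $\xi_t-\Delta$. Put $\bar f=(1-\frac1r)f_0+\frac1{2r}(f_++f_-)$, and let $\beta$ satisfy
$$\Big|\frac{f_++f_-}2-f_0\Big|\le\beta\bar f,\qquad \Big|\frac{f_+-f_-}2\Big|\le\beta\bar f. \tag{2}$$
We extend the learner arbitrarily to histories containing losses outside $[0,1]$.

**Lemma 3.2.** There is an absolute constant $c_0\in(0,0.01]$ with the following property. Suppose that $\beta\le2$ and
$$(T+N)\,r\lambda^2\le c_0m^{3/2},\qquad T\beta^2s^2\lambda^2\le c_0r^2m^2. \tag{3}$$
Then for every learner there is an $a^\star$ such that, with probability at least $0.9$, the learner never plays $a^\star$ at $x_0$. The probability is over a uniformly random $w$, the noise, and the interaction.

The proof, in Appendix B, uses the second-moment method (see Ingster and Suslina, 2003). Its difficulty is that the learner chooses $(j,\sigma)$ after seeing the state. Bounding the correlation of likelihood ratios separately for each pair $(w,w')$ would in effect let this choice depend on $w$, which loses too much. We instead bound the whole correlation matrix in the semidefinite order and multiply the bounds using the Schur product theorem.

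## 4 The Linear-$Q$ Case

We first choose the parameters so that Assumption 1 holds at every state, including the unreachable ones.

**Theorem 4.1.** There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $T\ge1$ and $T+N\le c\,d^{3/2}/\ln^2d$. There are a finite state space with $H=2$, at most $d^{3/2}$ actions, and a feature map such that every learner obeying Assumption 2 has
$$\mathbb E[\mathrm{Reg}]\ \ge\ \frac{c}{\ln^3d}\,\min\Big\{T,\ \frac{d\,T^{3/4}}{\sqrt{T+N}}\Big\}$$
on some instance satisfying Assumption 1.

*Proof.* Let $S=\max\{T+N,m\}$ and
$$r=\Big\lfloor\frac{c_0m^{3/2}}{\lambda^2S}\Big\rfloor,\qquad \tau=\min\Big\{1,\Big(\frac{c_0r^2m}{4\lambda^2T}\Big)^{1/4}\Big\}.$$
For small $c$ and large $d$, we have $1\le r\le\sqrt m$. Since $T\le m^{3/2}$, we also have $\tau\sqrt m\ge2$. Let $s$ be the largest even integer at most $\tau\sqrt m$, and set
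$$\Delta=\frac{s}{8\lambda\sqrt m}\ge\frac{\tau}{16\lambda}.$$
Give the noise a density proportional to $e^{-4\lambda|\xi|}$.

Put $u=4\lambda\Delta=s/(2\sqrt m)\le1/2$. The ratios $f_\pm/f_0$ lie in $[e^{-u},e^u]$, and $e^u(e^u-1)\le4u$. Hence (2) holds with $\beta=2s/\sqrt m\le2$. The choices of $r$ and $\tau$ give (3). Take $a^\star$ from Lemma 3.2.

Let $\mathcal G$ be the event that $w$ is bounded and $|\xi_t|\le1/4$ for all $t$. Its probability is at least $0.99-Te^{-\lambda}\ge0.9$. On $\mathcal G$, all losses lie in $[0,1]$. By Lemma 3.1, all parameters have norm at most $\max\{2,\sqrt2(1+\sqrt m/4)\}\le2\sqrt d$. So Assumption 1 holds on $\mathcal G$.

The event $\mathcal G$ depends only on $(w,\xi_1,\dots,\xi_T)$. Lemmas 3.1 and 3.2 therefore give
$$\mathbb E[\mathbf 1_{\mathcal G}\,\mathrm{Reg}]\ge\frac\Delta2\,\mathbb E\big[\mathbf 1_{\mathcal G}\cdot\#\{t:a_{t,0}\ne a^\star\}\big]\ge0.4\,\Delta T.$$
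Some fixed outcome in $\mathcal G$ thus has expected regret at least $\tau T/(40\lambda)$.

Since $r\ge c_0m^{3/2}/(2\lambda^2S)$, this is $\Omega(\lambda^{-5/2}\min\{T,\ mT^{3/4}/\sqrt S\})$. If $S=T+N$, the theorem follows. If $S=m$, then $T\le m$ and the minimum equals $T$, which also suffices. ∎

**Consequences.** Taking $N=0$ shows that regret is $\widetilde\Omega(T)$ for all $T\le d^{4/3}$. With an unlimited simulator, the algorithm of Dai et al. (2023) needs only $\widetilde O(d)$ episodes on the same instances.

Now take $T=d^{\alpha}$ for a fixed $1<\alpha<3/2$. Unless $N=\widetilde\Omega(d^{3/2})$, the theorem gives regret $\widetilde\Omega(d^{1/4}T^{3/4})$. This exceeds $\sqrt{dT}$ by the polynomial factor $(T/d)^{1/4}$. So a learner needs $\widetilde\Omega(d^{3/2})$ calls to achieve $\widetilde O(\sqrt{dT})$ regret, even when $T$ is barely larger than $d$.

## 5 The Unnormalized Case

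The bound $\sqrt dH$ in Assumption 1 is usually justified by a change of coordinates. Computing that change requires knowing the set of features on which linearity holds. In the online model of Weisz et al. (2023), the learner sees features only at the states it visits, and guarantees depend logarithmically on the norms. The following variant captures this situation.

**Assumption 3 (Unnormalized linear-$Q$).** Assumption 1 holds with two changes. Linearity is required only at reachable states, and the norm bound is $dH$.

Deleting the unreachable states turns such an instance into one in the model of Weisz et al., so the next theorem applies there as well.

**Theorem 5.1.** There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$ and $T+N\le c\,d^{3/2}/\ln^2d$. Every learner obeying Assumption 2 has $\mathbb E[\mathrm{Reg}]\ge T/5$ on some instance satisfying Assumption 3. The instance has $H=2$, at most $d^{3/2}$ actions, one fixed loss function, and parameters of norm $O(d^{3/4}\ln d)$.

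*Proof.* Take $r=2$, $\Delta=1/2$ and $\xi_t=0$. Let $s$ be the largest even integer at most $m^{1/4}$. Losses at reachable states lie in $\{0,\frac12,1\}$, and we clip the other losses to $[0,1]$. Lemma 3.1 gives linearity and the norm bound.

The distribution $\bar f$ puts masses $\frac14,\frac12,\frac14$ on $-\Delta,0,\Delta$, so (2) holds with $\beta=2$. The first condition in (3) holds for small $c$. It implies the second because $s^2\le\sqrt m$. By Lemmas 3.1 and 3.2, some $w$ gives expected regret at least $0.9\,T/4$. ∎

At horizon two, this exponent is optimal.

**Algorithm design.** We follow the recipe of Luo et al. (2021). A bonus at $x_0$ cancels the estimation error at the states visited by $\pi^\star$, and the learner pays for that bonus under its own policy. The expected error need not be linear in $\phi(x_0,a)$. However, only its part on active states matters, and that part is linear and nonnegative. We bound it by taking absolute values of the regression weights, which inflates the bonus by about $\sqrt d$.

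Fix $\epsilon\in(0,1/2]$. Given a set $I$ of episodes, say that $(x,a)\in X_h\times A$ is *known from $I$* if
$$\phi(x,a)=\sum_{t\in I}\omega_t\,\phi(x_{t,h},a_{t,h})\quad\text{for some weights with}\quad\sum_{t\in I}\omega_t^2\le\epsilon^2.$$
Write $\omega_t(x,a)$ for the weights of least norm. Let $\pi_{\rm des}$ be the design of Lemma A.4 for the vectors $\phi(x_0,a)$.

> **Algorithm 1 (horizon two).** Let $n=\lceil d^{3/2}\epsilon^{-4}\rceil$, and let $\pi_1$ be uniform. In epoch $k=1,2,\dots$:
>
> **Step 1: Collect data.** For $2n$ episodes, play $\tilde\pi_k=(1-\epsilon)\pi_k(\cdot|x_0)+\epsilon\pi_{\rm des}$ at $x_0$ and $\pi_k$ in layer 1. Split the episodes uniformly at random into halves $I$ and $I'$. Let $L_t$ be the total loss in episode $t$.
>
> **Step 2: Estimate layer 1.** If $(x,a)$ is known from $I$, set
> $$\widehat Q_k(x,a)=\mathrm{clip}_{[0,1]}\sum_{t\in I}\omega_t(x,a)\,\ell_t(x_{t,1},a_{t,1}).$$
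> Otherwise set $\widehat Q_k(x,a)=0$. Let $b_k(x)$ be the probability under $\pi_k(\cdot|x)$ that $(x,a)$ is not known from $I$.
>
> **Step 3: Estimate layer 0.** Let $\Sigma_k=\mathbb E_{a\sim\tilde\pi_k}[\phi(x_0,a)\phi(x_0,a)^\top]$ and $\psi_k(a,a')=\phi(x_0,a)^\top\Sigma_k^+\phi(x_0,a')$. Set
> $$\widehat Q_k(x_0,a)=\mathrm{clip}_{[0,2]}\Big(\frac1{2n}\sum_{t\in I\cup I'}\psi_k(a,a_{t,0})L_t\Big)-\mathrm{clip}_{[0,1]}\Big(\frac1n\sum_{t\in I'}|\psi_k(a,a_{t,0})|\,b_k(x_{t,1})\Big).$$
>
> **Step 4: Update.** Set $\pi_{k+1}(a|x)\propto\pi_k(a|x)\exp(-\epsilon\widehat Q_k(x,a))$.

**Regret guarantee.** The following theorem is proved in Appendix C.

**Theorem 5.2.** Let $H=2$ and $T\ge d^{3/2}\epsilon^{-6}\ln(2|A|)$. Under Assumption 3, Algorithm 1 makes no simulator calls and has $\mathbb E[\mathrm{Reg}]=O(\epsilon T)$.

Thus, with $H=2$ and polynomially many actions, a small constant average regret takes $\widetilde\Theta(d^{3/2})$ episodes under Assumption 3.

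## 6 The Linear MDP Case

**Assumption 4 (Linear MDP).** Assumption 1 holds, and $P(x'|x,a)$ is linear in $\phi(x,a)$ on $X_h\times A$ for every $h$ and $x'\in X_{h+1}$.

Here the expectation of every bounded function of the next state is linear, so the inflation by $\sqrt d$ is unnecessary. The algorithm below combines optimistic policy evaluation (Cai et al., 2020; Shani et al., 2020) with on-policy batches (Luo et al., 2021; Liu et al., 2023).

> **Algorithm 2 (linear MDP).** Let $n=\lceil d\epsilon^{-3}\rceil$, and let $\pi_1$ be uniform. In epoch $k=1,2,\dots$:
>
> **Step 1: Collect data.** Play $\pi_k$ for $nH$ episodes. Split them uniformly at random into groups $I_0,\dots,I_{H-1}$ of size $n$.
>
> **Step 2: Evaluate.** Set $\widehat V_k(x_H)=0$ and proceed backward in $h$. If $(x,a)\in X_h\times A$ is known from $I_h$, set
> $$\widehat Q_k(x,a)=\mathrm{clip}_{[0,H-h]}\sum_{t\in I_h}\omega_t(x,a)\big(\ell_t(x_{t,h},a_{t,h})+\widehat V_k(x_{t,h+1})\big).$$
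> Otherwise set $\widehat Q_k(x,a)=0$. Let $\widehat V_k(x)=\sum_a\pi_k(a|x)\widehat Q_k(x,a)$.
>
> **Step 3: Update.** Set $\pi_{k+1}(a|x)\propto\pi_k(a|x)\exp(-\epsilon\widehat Q_k(x,a)/H)$.

**Theorem 6.1.** Let $\epsilon\in(0,1/2]$ and $T\ge dH\epsilon^{-5}\ln(2|A|)$. Under Assumption 4, Algorithm 2 makes no simulator calls and has $\mathbb E[\mathrm{Reg}]=O(H^2\epsilon T)$.

The proof is in Appendix D. It uses no norm bound and only involves reachable states, so it also covers unnormalized linear MDPs.

At $H=2$ and $T=d^{4/3}$, linear MDPs therefore admit regret $\widetilde O(d^{-1/15}T)$. By Theorem 4.1, linear-$Q$ MDPs force regret $\widetilde\Omega(T)$ at the same parameters.

## 7 Conclusions and Future Directions

States at which no decision matters can make linear-$Q$ MDPs polynomially harder than linear MDPs. A simulator that reveals no losses removes this difficulty, but removing it fully takes $\widetilde\Omega(d^{3/2})$ calls.

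Three questions remain open. Under Assumption 1 with $H=2$ and no simulator, we place the required number of episodes between $d^{4/3}$ and $d^{3/2}$, without determining the exponent. We do not know whether $\widetilde O(d^{3/2})$ calls are sufficient for $\widetilde O(\sqrt{dT})$ regret. Finally, our matching upper bound is specific to $H=2$, and longer horizons might allow a larger exponent.

# Appendix

## A Auxiliary Lemmas

**Lemma A.1 (Noise stability and hypercontractivity; O'Donnell, 2014, Chapters 2 and 9).** Let $F:\{\pm1\}^m\to\mathbb R$, and let $W_i$ be the sum of its squared Fourier coefficients of degree $i$. Suppose $(\chi_l,\chi'_l)_{l\le m}$ are independent pairs of uniform signs with correlation $R$. Then $\mathbb E[F(\chi)F(\chi')]=\sum_iW_iR^i$. For $0\le R\le1$, this sum is at most $\|F\|_{1+R}^2$.

**Lemma A.2 (Uniform convergence; Vershynin, 2018, Section 8.3).** For a class of sets with VC dimension $V$ and $M$ independent samples, the expected largest difference between empirical and true probabilities is $O(\sqrt{V/M})$.

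**Lemma A.3 (Hoeffding, 1951).** Let $\sigma$ be a uniform permutation of $[W]$, where $W\ge2$. Then $\sum_ic_{i,\sigma(i)}$ has mean $\frac1W\sum_{i,j}c_{ij}$ and variance at most $\frac1{W-1}\sum_{i,j}c_{ij}^2$.

**Lemma A.4 (Kiefer and Wolfowitz, 1960).** Every finite set of vectors in $\mathbb R^d$ carries a distribution whose second-moment matrix $\Sigma$ has the following property. Each vector $\phi$ in the set lies in the range of $\Sigma$ and satisfies $\phi^\top\Sigma^+\phi\le d$.

**Lemma A.5 (Exponential weights; see Luo et al., 2021, Lemma A.4).** Start from the uniform distribution and update $\pi_{k+1}(a)\propto\pi_k(a)e^{-\eta G_k(a)}$, where $|G_k(a)|\le G\le1/\eta$. Then every distribution $\pi$ satisfies
$$\sum_{k=1}^K\langle\pi_k-\pi,G_k\rangle\le\frac{\ln|A|}\eta+\eta KG^2.$$

We also use the Schur product theorem in this form: if $\mathsf A\preceq\mathsf B$ and $\mathsf C\succeq0$, then $\mathsf A\circ\mathsf C\preceq\mathsf B\circ\mathsf C$.

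## B Proofs Omitted in Section 3

### B.1 The distribution $\nu$

Given a distribution for $z$, define
$$u_w(z)=\frac{\mathbf 1[\langle z,w\rangle=0]}{\Pr[\langle z,w\rangle=0]},\qquad e_w(z)=\frac{\mathbf 1[|\langle z,w\rangle|=s]}{\Pr[|\langle z,w\rangle|=s]},$$
$$o_w(z)=e_w(z)\frac{\langle z,w\rangle}s,\qquad g_w(z)=\frac sm\langle z,w\rangle .$$
Put $\kappa=s^2/m\le1$. For $w,w'\in\{\pm1\}^m$, write
$$R=\frac{\langle w,w'\rangle}m,\qquad \varepsilon=3\lambda^2R^2+\frac1m.$$

**Lemma B.1.** There is a symmetric distribution $\nu$ on a finite set $\mathcal D\subset\mathbb Z^m$ for which the denominators above are positive and the following hold.

1. Every $z\in\mathcal D$ has $\|z\|\le\lambda\sqrt m$, and at least $99\%$ of all $w$ are bounded.
2. For all $w,w'$, each of $|\mathbb E[u_wu_{w'}]-1|$, $|\mathbb E[e_we_{w'}]-1|$ and $|\mathbb E[o_wo_{w'}]-\kappa R|$ is at most $\exp(\varepsilon)-1$.
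3. For all $w,w'$, both $|\mathbb E[o_wg_{w'}]-\kappa R|$ and $|\mathbb E[g_wg_{w'}]-\kappa R|$ are at most $1/m$.
4. For independent $z_0,\dots,z_r\sim\nu$ and every $v\in\mathbb R^m$, we have $\mathbb E\max_j\langle z_j,v\rangle^2\le2\lambda^2\|v\|^2$.

*Proof.* We analyze an ideal distribution and then subsample it to obtain item 1.

**The ideal distribution.** Let $z$ be the sum of $m$ independent, uniformly chosen, uniformly signed standard basis vectors. The inner products of each summand with $w$ and $w'$ are uniform signs with correlation $R$. Hence $u_w,e_w,o_w,g_w$ are fixed functions of $m$ uniform signs, and Lemma A.1 applies.

Both $m$ and $s$ are even, and $s\le\sqrt m$. By Stirling's formula, both denominators are $\Omega(m^{-1/2})$, and so at least $1/m$. Each $F\in\{u,e,o\}$ thus has $\|F\|_1=1$ and $\|F\|_\infty\le m$. For $\rho\in[0,1]$, it follows that
$$\sum_iW_i\rho^i\le\|F\|_{1+\rho}^2\le m^{2\rho}\le\exp(\lambda\rho).$$

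If $|R|\le1/\lambda$, taking $\rho=1/\lambda$ gives $\sum_{i\ge2}W_i|R|^i\le3\lambda^2R^2$. If $|R|>1/\lambda$, taking $\rho=|R|$ bounds the same sum by $\exp(\lambda^2R^2)$. In both cases,
$$\sum_{i\ge2}W_i|R|^i\le\exp(3\lambda^2R^2)-1. \tag{4}$$

The functions $u$ and $e$ are even with mean one, so they have $W_0=1$ and $W_1=0$. The function $o$ is odd and symmetric in the signs, and $\mathbb E[o_w\langle z,w\rangle]=s$. Its degree-one part is therefore exactly $g$, with $W_1=\kappa$. Under the ideal distribution, item 2 holds with the bound (4), and the errors in item 3 are zero.

We also need three tail bounds. For a unit vector $v$, the variable $\langle z,v\rangle$ is a sum of centered terms bounded by one, with total variance one. Bernstein's inequality gives
$$\Pr[|\langle z,v\rangle|>\lambda]\le2\exp(-\lambda)=2m^{-3}.$$
Hoeffding's inequality gives $\Pr[|\langle z,w\rangle|>\lambda\sqrt m]\le2\exp(-\lambda^2/2)$. Since $\mathbb E\|z\|\le\sqrt m$, the bounded differences inequality gives $\Pr[\|z\|>\lambda\sqrt m]\le\exp(-(\lambda-1)^2/2)$.

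**Subsampling.** Draw $M=m^{20}$ ideal samples. Let $\nu$ be the empirical distribution of these samples together with their negatives. The last two tail bounds are $m^{-\omega(1)}$. A union bound over the samples, and Markov's inequality for the fraction of unbounded $w$, give item 1 with probability $1-o(1)$.

Intersections of at most four closed halfspaces have VC dimension $O(m)$. By Lemma A.2, with probability $1-o(1)$, every such set has $\nu$-probability within $m^{-9}$ of its ideal probability. Adding the negatives preserves this bound, because both the class and the ideal distribution are symmetric. Fix a sample with this property and item 1.

The pair $(\langle z,w\rangle,\langle z,w'\rangle)$ takes at most $(m+1)^2$ values, and each value defines a set in the class. The ideal products in items 2 and 3 are bounded by $m^2$. The denominators change by a factor $1+O(m^{-8})$. Each expectation therefore changes by $O(m^{-5})\le1/m$, which proves items 2 and 3.

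Finally, $\nu(|\langle z,v\rangle|>\lambda)\le3m^{-3}$ for every unit vector $v$. Using the norm bound in item 1,
$$\mathbb E\max_j\langle z_j,v\rangle^2\le\lambda^2+(r+1)\cdot3m^{-3}\cdot\lambda^2m\le2\lambda^2.\qquad∎$$

### B.2 One interaction

Calls in layer 1 always return the terminal state. We may therefore assume that the learner makes exactly $N$ calls, all at $x_0$. We compare two auxiliary environments.

- The *masked* environment for $(a^\star,w)$ is the true one, except that $a^\star$ also follows (1), with $\rho_{a^\star}$ replaced by zero. It agrees with the true environment until the learner first uses $a^\star$ at $x_0$, in an episode or a call.
- The *null* environment does not depend on $a^\star$ or $w$. Every action leads to $\bot$ with probability $1-p$, and otherwise to a draw from $\nu^{r+1}$. The observed loss is $\frac12+y$, where $y$ is drawn independently from $f_0$ at $\bot$ and from $\bar f$ elsewhere.

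Call an episode or call *informative* if its layer-1 state is not $\bot$. In both environments, this is decided by an independent coin of bias $p$, whatever the action. Other interactions have the same law in both environments.

Fix $a^\star$. Let $U_{j,w}$ be the density of $\mu_j$ with respect to $\nu^{r+1}$. Explicitly,
$$U_{\varnothing,w}=\prod_iu_w(z_i),\qquad U_{j,w}=e_w(z_j)\prod_{i\ne j}u_w(z_i).$$
Also define $O_{j,w}=o_w(z_j)\prod_{i\ne j}u_w(z_i)$. Dropping the subscript $w$ denotes the vector indexed by $w$.

For such a random vector $F$, let $\mathsf K[F]=\mathbb E_0[FF^\top]$, where $\mathbb E_0$ is expectation under the null. Let $\mathsf J$ be the all-ones matrix, and let $\mathsf R$ be the matrix with entries $\langle w,w'\rangle/m$. Define
$$\mathsf D=\mathsf K[U_\varnothing-1]+\mathsf K[U_0-1],\qquad \mathsf E=\mathsf K[O_0-g(z_0)],\qquad \gamma=\frac{4\lambda^2\beta^2\kappa}{r^2},$$
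$$\Gamma_{\rm sim}=\mathsf J+\mathsf D,\qquad \Gamma_{\rm ep}=\mathsf J+17\,\mathsf D+16\,\mathsf E+\gamma\,\mathsf R.$$
All of these matrices are positive semidefinite.

**Lemma B.2.** Condition on the history and on the learner's randomness. Let $G_w$ be the likelihood ratio, masked to null, of the next interaction, given that it is informative. Then $\mathsf K[G]\preceq\Gamma_{\rm sim}$ for a call, and $\mathsf K[G]\preceq\Gamma_{\rm ep}$ for an episode.

*Proof.* In the masked environment, the state has law $\alpha\mu^{\rm act}+(1-\alpha)\mu^{\rm dec}$, where $\alpha\in[0,1]$ does not depend on $w$. Let $U$ be its density.

The matrix $\mathsf K[U_j-1]$ is the same for all $0\le j\le r$. By Jensen's inequality, every fixed convex combination $F$ of $U_\varnothing,U_0,\dots,U_r$ satisfies
$$\mathsf K[F]-\mathsf J=\mathsf K[F-1]\preceq\mathsf D. \tag{5}$$
For a call, $G=U$, which proves the first claim.

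In an episode, the learner chooses $(j,\sigma)$ as an arbitrary function of the state. The loss is shifted by $\pm\Delta$ exactly on the components $\mu_0$ and $\mu_j$. Their weights are $(1-\alpha)/r$ and $\alpha/r$. Put $\widetilde U_j=(1-\alpha)U_0+\alpha U_j$. The joint density of the state and $y$ is
$$\Big(U-\frac{\widetilde U_j}r\Big)f_0+\frac{\widetilde U_j}r\cdot\frac{f_++f_-}2+\frac{(1-\alpha)O_0+\sigma\alpha O_j}r\cdot\frac{f_+-f_-}2.$$
Dividing by $\bar f$ gives
$$G=U+\frac{\widetilde U_j-U}r\,h_1(y)+\frac{(1-\alpha)O_0+\sigma\alpha O_j}r\,h_2(y),$$
where $h_1=\big(\frac{f_++f_-}2-f_0\big)/\bar f$ and $h_2=\frac{f_+-f_-}{2\bar f}$.

Under $\bar f$, both $h_1$ and $h_2$ have mean zero and are bounded by $\beta$. They are orthogonal because $h_1$ is even and $h_2$ is odd. Under the null, $y$ is independent of the state and the action. So for every vector $c=(c_w)$,
$$c^\top\mathsf K[G]c\le c^\top(\mathsf J+\mathsf D)c+\frac{\beta^2}{r^2}\,\mathbb E_0\max_{j\in[r]}\langle c,\widetilde U_j-U\rangle^2+\frac{\beta^2}{r^2}\,\mathbb E_0\max_{0\le j\le r}\langle c,O_j\rangle^2.$$

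Bound the first maximum by a sum. By (5), its expectation is at most $4r\,c^\top\mathsf Dc$.

For the second maximum, write $O_j=g(z_j)+(O_j-g(z_j))$. With $v=\sum_wc_ww$, we have $\langle c,g(z)\rangle=\frac sm\langle z,v\rangle$ and $\|v\|^2=m\,c^\top\mathsf Rc$. Apply Lemma B.1(4) to this linear part, and bound the maximum of the remainders by their sum. This yields
$$\mathbb E_0\max_j\langle c,O_j\rangle^2\le4\lambda^2\kappa\,c^\top\mathsf Rc+2(r+1)\,c^\top\mathsf Ec.$$
Since $\beta\le2$, both $4\beta^2/r$ and $2(r+1)\beta^2/r^2$ are at most $16$. ∎

**Lemma B.3.** For all $w,w'$,
$$|\Gamma_{\rm sim}(w,w')|\le\exp(164r\varepsilon),\qquad |\Gamma_{\rm ep}(w,w')|\le\exp(164r\varepsilon+\gamma|R|).$$

*Proof.* Put $\zeta=\exp(2r\varepsilon)-1$. An entry of $\mathsf K[U_\varnothing]$ or $\mathsf K[U_0]$ is a product of $r+1$ numbers, each within $\exp(\varepsilon)-1$ of one. Such a product is within $\zeta$ of one, so $|\mathsf D(w,w')|\le2\zeta$.

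Write $k_u=\mathbb E[u_wu_{w'}]$ and $k_o=\mathbb E[o_wo_{w'}]$. Since $\mathbb E[u_w]=1$,
$$\mathsf E(w,w')=k_ok_u^r-\mathbb E[o_wg_{w'}]-\mathbb E[g_wo_{w'}]+\mathbb E[g_wg_{w'}].$$
By Lemma B.1(2),
$$|k_ok_u^r-\kappa R|\le|k_o-\kappa R|\,|k_u|^r+|k_u^r-1|\le\exp((r+1)\varepsilon)-1\le\zeta.$$
Lemma B.1(3) then gives $|\mathsf E(w,w')|\le\zeta+3/m\le3\zeta$.

Therefore $|\Gamma_{\rm sim}|\le1+2\zeta$ and $|\Gamma_{\rm ep}|\le1+82\zeta+\gamma|R|$ entrywise. The claim follows from $1+82\zeta\le(1+\zeta)^{82}$. ∎

### B.3 Proof of Lemma 3.2

Under the null, the learner uses at most $T+N\le0.01|A|$ actions at $x_0$. Choose $a^\star$ to be an action that it uses with probability at most $0.01$.

Draw the coins for all $T$ episodes and all $N$ calls in advance. Let $n_1$ and $n_2$ count the informative episodes and informative calls. By Markov's inequality, with probability at least $0.98$,
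$$n_1\le100pT,\qquad n_1+n_2\le100p(T+N). \tag{6}$$
Condition on coins satisfying (6) and on the learner's randomness. Let $\mathcal L_w$ be the likelihood ratio of the whole transcript. We claim that
$$\mathsf K[\mathcal L]\preceq\Gamma_{\rm ep}^{\circ n_1}\circ\Gamma_{\rm sim}^{\circ n_2}. \tag{7}$$

We prove this by backward induction. The hypothesis is that, after any history with $k_1$ informative episodes and $k_2$ informative calls remaining, the likelihood ratio of the future has conditional second-moment matrix at most $\Gamma_{\rm ep}^{\circ k_1}\circ\Gamma_{\rm sim}^{\circ k_2}$. At the end of the interaction, both sides equal $\mathsf J$. An uninformative interaction changes neither side.

Suppose the next interaction is an informative episode with ratio $G$, and let $\mathcal L'$ be the ratio of everything after it. Put $\mathsf M=\Gamma_{\rm ep}^{\circ(k_1-1)}\circ\Gamma_{\rm sim}^{\circ k_2}\succeq0$. Conditionally on the history,
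$$\mathbb E_0\big[GG^\top\circ\mathcal L'\mathcal L'^\top\big]\preceq\mathbb E_0[GG^\top]\circ\mathsf M\preceq\Gamma_{\rm ep}\circ\mathsf M.$$
The first step uses the induction hypothesis, the second uses Lemma B.2, and both use the Schur product theorem. A call is handled in the same way. This proves (7).

Evaluate both sides of (7) at the uniform probability vector and apply Lemma B.3. For independent uniform $w,w'$,
$$\mathbb E_0\big[(\mathbb E_w\mathcal L_w)^2\big]\le\mathbb E_{w,w'}\exp\Big(164(n_1+n_2)\,r\Big(3\lambda^2R^2+\frac1m\Big)+n_1\gamma|R|\Big).$$
Conditions (3) and (6) imply
$$\frac{(n_1+n_2)\,r\lambda^2}m\le200c_0,\qquad \frac{n_1\gamma}{\sqrt m}\le800c_0.$$
With $Z=\sqrt mR$, the exponent is thus at most $Cc_0(1+Z^2)$ for an absolute constant $C$.

The variable $Z$ is a normalized sum of independent signs, so $\mathbb E\exp(Z^2/4)\le\sqrt2$. By Jensen's inequality, the second moment is at most $1.01$ once $c_0$ is small enough. The total variation distance between the null and the masked environment with uniform $w$ is then at most $\frac12\sqrt{0.01}=0.05$. Removing the conditioning adds at most $0.02$.

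In the masked environment, the learner therefore avoids $a^\star$ with probability at least $0.99-0.07>0.9$. This event has the same probability in the true environment. ∎

## C Details Omitted in Section 5

The following estimate is used for both algorithms.

**Lemma C.1.** Run one policy for $W\ge2$ episodes, and let $I$ be a uniformly random set of $n$ of them. Fix a layer $h$ on whose reachable pairs every $\ell_t$ is linear. Let $\bar\ell$ be the average loss function over the $W$ episodes.

1. The layer-$h$ pair of a fresh trajectory of the same policy fails to be known from $I$ with probability at most $2d/(n\epsilon^2)$.
2. Every reachable pair $(x,a)$ in layer $h$ satisfies
$$\mathbb E\Big[\mathbf 1[(x,a)\text{ known}]\cdot\Big|\sum_{t\in I}\omega_t(x,a)\,\ell_t(x_{t,h},a_{t,h})-\bar\ell(x,a)\Big|\Big]\le2\epsilon.$$

*Proof.* For item 1, let $\Lambda$ be the Gram matrix of the $n$ sampled features, and let $\phi$ be the fresh feature. Consider its leverage $\phi^\top(\Lambda+\phi\phi^\top)^+\phi$. The $n+1$ leverages sum to at most $d$, so by exchangeability this one has mean at most $d/(n+1)$.

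If $\phi$ is outside the range of $\Lambda$, its leverage is one. Otherwise the leverage is $q/(1+q)$, where $q=\phi^\top\Lambda^+\phi$ is the least squared norm of a representing weight vector. An unknown pair thus has leverage at least $\epsilon^2/2$, and Markov's inequality gives the claim.

For item 2, the experiment can be generated as follows. Draw $W$ independent trajectories, designate the first $n$ as $I$, and assign the trajectories to episodes by a uniform permutation. Condition on the trajectories, and write $(x_i,a_i)$ for the layer-$h$ pair of the $i$-th one.

If $(x,a)$ is known, apply Lemma A.3 with $c_{it}=\omega_i(x,a)\,\ell_t(x_i,a_i)$ for $i\le n$, and $c_{it}=0$ otherwise. By linearity, the mean is $\bar\ell(x,a)$. The variance is at most $\frac W{W-1}\epsilon^2\le2\epsilon^2$. ∎

*Proof of Theorem 5.2.* Let $W=2n$ and $K=\lfloor T/W\rfloor$. The hypothesis gives $W\ln(2|A|)\le4\epsilon^2T$. The incomplete last epoch and the mixing with $\pi_{\rm des}$ cost $O(\epsilon T)$.

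Let $\bar\ell_k$ be the average loss in epoch $k$, and let $\bar Q_k$ be the $Q$-function of $\pi_k$ under that loss. Write $\langle\pi,F\rangle_x=\sum_a\pi(a|x)F(x,a)$. The remaining regret is $W(\mathrm{Reg}_0+\mathrm{Reg}_1)$, where
$$\mathrm{Reg}_0=\sum_k\langle\pi_k-\pi^\star,\bar Q_k\rangle_{x_0},\qquad \mathrm{Reg}_1=\sum_k\mathbb E_{x_1\sim\pi^\star}\big[\mathbf 1[x_1\text{ active}]\,\langle\pi_k-\pi^\star,\bar\ell_k\rangle_{x_1}\big].$$

**The bonus.** By Lemma A.4 and the definition of $\tilde\pi_k$,
$$\mathbb E_{a'\sim\tilde\pi_k}[\psi_k(a,a')\phi(x_0,a')]=\phi(x_0,a),\qquad \mathbb E_{a'\sim\tilde\pi_k}[\psi_k(a,a')^2]=\psi_k(a,a)\le\frac d\epsilon. \tag{8}$$
Define
$$B_k(a)=\min\Big\{1,\ \mathbb E_{a'\sim\tilde\pi_k,\ x\sim P(\cdot|x_0,a')}\big[|\psi_k(a,a')|\,b_k(x)\big]\Big\}.$$

Let $x$ be active. For some $t$, two policies that differ only at $x$ have initial $Q_t$-functions whose difference is a nonzero multiple of $P(x|x_0,\cdot)$. This probability is therefore linear, and (8) gives
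$$P(x|x_0,a)=\mathbb E_{a'\sim\tilde\pi_k}[\psi_k(a,a')P(x|x_0,a')].$$
Take absolute values, multiply by $b_k(x)\in[0,1]$, and sum over active states. This yields
$$\mathbb E_{x\sim P(\cdot|x_0,a)}\big[\mathbf 1[x\text{ active}]\,b_k(x)\big]\le B_k(a). \tag{9}$$

Next, $\pi_k(\cdot|x_0)\le2\tilde\pi_k$, so (8) gives $\mathbb E_{a\sim\pi_k(\cdot|x_0)}|\psi_k(a,a')|\le2\sqrt{d/\epsilon}$ for every $a'$. By Lemma C.1(1),
$$\mathbb E\langle\pi_k,B_k\rangle_{x_0}\le2\sqrt{\frac d\epsilon}\cdot\frac{2d}{n\epsilon^2}\le4\epsilon. \tag{10}$$

**Layer 1.** At unknown pairs, $0\le\bar\ell_k-\widehat Q_k\le1$. These pairs contribute at most $b_k(x)$ to $\langle\pi_k-\pi^\star,\bar\ell_k-\widehat Q_k\rangle_x$. By Lemma C.1(2), known pairs contribute at most $4\epsilon$ in expectation. Applying Lemma A.5 at each active state and then (9),
$$\mathbb E[\mathrm{Reg}_1]\le\frac{\ln|A|}\epsilon+O(\epsilon K)+\mathbb E\sum_k\langle\pi^\star,B_k\rangle_{x_0}.$$

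**Layer 0.** By (8) and linearity, the first average in Step 3 is unbiased for $\bar Q_k(x_0,a)$. Given $I$ and its trajectories, the second average is unbiased for the expectation in the definition of $B_k(a)$. Both have variance $O(d/(n\epsilon))=O(\epsilon^2)$. Clipping is a contraction, so
$$\mathbb E\big|\widehat Q_k(x_0,a)-\bar Q_k(x_0,a)+B_k(a)\big|=O(\epsilon),$$
conditionally on earlier epochs. Lemma A.5 now gives
$$\mathbb E[\mathrm{Reg}_0]\le\frac{\ln|A|}\epsilon+O(\epsilon K)+\mathbb E\sum_k\langle\pi_k-\pi^\star,B_k\rangle_{x_0}.$$

When the two bounds are added, the bonus terms under $\pi^\star$ cancel. By (10), the sum is $O(\ln|A|/\epsilon+\epsilon K)$. Multiplying by $W$ gives $O(\epsilon T)$. ∎

## D Details Omitted in Section 6

*Proof of Theorem 6.1.* Let $W=nH$ and $K=\lfloor T/W\rfloor$. The hypothesis gives $W\ln(2|A|)\le2\epsilon^2T$, so the incomplete last epoch costs $O(H\epsilon T)$.

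Write $PF(x,a)=\mathbb E_{x'\sim P(\cdot|x,a)}[F(x')]$. Under Assumption 4, $PF$ is linear for every bounded $F$. Hence $\ell_t=Q_t^\pi-PV_t^\pi$ is linear too.

Let $\bar\ell_k$ be the average loss in epoch $k$, and put $\delta_k=\bar\ell_k+P\widehat V_k-\widehat Q_k$. Telescoping along a trajectory shows that every policy $\pi$ satisfies
$$V^\pi(x_0;\bar\ell_k)-\widehat V_k(x_0)=\sum_h\mathbb E_\pi\big[\delta_k(x_h,a_h)+\langle\pi-\pi_k,\widehat Q_k\rangle_{x_h}\big].$$
Subtracting this identity for $\pi^\star$ from the one for $\pi_k$, the average regret in epoch $k$ is
$$\sum_h\mathbb E_{\pi^\star}\big[\langle\pi_k-\pi^\star,\widehat Q_k\rangle_{x_h}\big]+\sum_h\mathbb E_{\pi_k}[\delta_k(x_h,a_h)]-\sum_h\mathbb E_{\pi^\star}[\delta_k(x_h,a_h)]. \tag{11}$$
By Lemma A.5, the first term sums over $k$ to at most $H^2(\ln|A|/\epsilon+\epsilon K)$.

At an unknown pair, $0\le\delta_k\le H$. By Lemma C.1(1), unknown pairs contribute at most $2H^2d/(n\epsilon^2)\le2H^2\epsilon$ in expectation to the last two terms of (11).

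For known pairs in layer $h$, condition on the partition, on the trajectories of the groups $I_{h+1},\dots,I_{H-1}$, and on the layer-$h$ pairs of $I_h$. This fixes the weights, and it fixes $\widehat V_k$ on $X_{h+1}$. The next states in $I_h$ remain independent draws from $P$. So $\sum_{t\in I_h}\omega_t(x,a)\widehat V_k(x_{t,h+1})$ has mean $P\widehat V_k(x,a)$ and variance at most $H^2\epsilon^2$.

Clipping cannot increase the error, because $\bar\ell_k+P\widehat V_k\in[0,H-h]$. Together with Lemma C.1(2), this gives
$$\mathbb E\big[\mathbf 1[(x,a)\text{ known}]\,|\delta_k(x,a)|\big]\le(H+2)\epsilon.$$
Known pairs thus contribute $O(H^2\epsilon)$ to the last two terms of (11). Summing over epochs and multiplying by $W$,
$$\mathbb E[\mathrm{Reg}]=O\Big(H^2W\Big(\frac{\ln|A|}\epsilon+\epsilon K\Big)+H\epsilon T\Big)=O(H^2\epsilon T).\qquad∎$$
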